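\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for the\\
Minimum-Energy Distributed Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Zamani and Ugrinovskii on
$H_\infty$ performance and convergence of the minimum-energy distributed
filter, for a linear time-invariant plant observed over a fixed directed
graph. The assumptions are those of the original theorem: the network
parameters satisfy a strict matrix inequality, and the local Riccati
equations have bounded positive definite solutions. The proof uses one
identity for the whole network. Applied to the estimation error, it gives
the attenuation bound after a single square is completed. Applied also to
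the derivative of the error, it shows that the disturbance-free error
converges to zero, and does so exponentially. No uniform positive lower
bound on the Riccati solutions is needed. An example shows that the
assumptions do not imply such a bound.
\end{abstract}

\section{INTRODUCTION}

In distributed filtering, a group of sensors estimates the state of a plant
which none of them may be able to reconstruct alone. Each sensor
supplements its measurements with messages from its neighbours. The
estimation errors of the nodes are therefore coupled, and guarantees must
be established for the network as a whole.

Consensus versions of the Kalman filter~\cite{Olfati} are an early approach
to this problem. Constant-gain designs based on linear matrix
inequalities~\cite{Subbotin,U11} allow for imperfect communication, at the
price of design conditions that are coupled across the nodes. Building on
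minimum-energy estimation~\cite{Mortensen}, Zamani and
Ugrinovskii~\cite{ZU14} introduced a filter in which every node finds its
gain from its own differential Riccati equation. Their main
result~\cite[Theorem~1]{ZU14} assumes one matrix inequality for the network
and bounded positive definite Riccati solutions $K_i(t)$. It asserts an
$H_\infty$ bound on the error, and convergence of the error to zero when
there are no disturbances.

The printed version of~\cite{ZU14} does not include the proof. A comment in
its arXiv source file points to the Lyapunov functions $e_i^\top K_ie_i$,
where $e_i$ is the error at node $i$. The sequel~\cite{ZU16} recalls the
local $H_\infty$ bounds behind the design. A version for time-varying
plants appears as~\cite[Lemma~2]{U19}, also with its proof left out, and
there the Riccati solutions are assumed to lie between two positive
multiples of the identity. We know of no complete published proof, so our
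point of comparison is the route these papers indicate. On that route one
differentiates a Lyapunov function at each node, completes squares for the
plant, sensor and link disturbances, collects the cross terms over the
edges, and deduces convergence from two-sided bounds on $K_i$.

In this paper the theorem is proved under its original assumptions from a
single matrix identity, equation~\eqref{key} below. The identity replaces
the separate calculations for nodes and channels by one square, and it
explains the form of the network condition. It also handles convergence
without the lower bound on $K_i$, which the assumptions as stated do not
supply. The proof does not use value functions, results from $H_\infty$
filtering theory, Barbalat's lemma, or any result of~\cite{ZU14}.

The tools are classical. The attenuation part is a condensed dissipativity
argument~\cite{Willems} of the type familiar in $H_\infty$
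filtering~\cite{Nagpal}, and its storage function is the sum of the
functions suggested in~\cite{ZU14}. Keeping the energy matrix on the left
of the state equation, with an identity for its derivative, is an idea from
port-Hamiltonian descriptor systems~\cite{BMXZ}. The convergence part
combines an energy estimate for the differentiated equation, a standard
device for evolution equations, with the Taylor argument behind Glaeser's
inequality for nonnegative functions~\cite{Glaeser}. We have not seen this
combination used for Riccati filters.

Section~\ref{filter} recalls the filter. The theorem is stated and proved
in Section~\ref{analysis}. Section~\ref{example} presents an example in
which the Riccati solutions tend to zero, and Section~\ref{concl} contains
closing remarks.

\section{Minimum-Energy Distributed Filtering}\label{filter}

We follow the notation of~\cite{ZU14}. Throughout,
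$\|a\|_X^2\triangleq a^\top Xa$, $\|\cdot\|$ is the Euclidean norm or the
induced matrix norm, and $\|\cdot\|_2$ is the norm of
$\mathcal L_2[0,\infty)$. Definite and semidefinite matrices are symmetric.

The plant has the state $x\in\mathbb R^n$ and is described by
\begin{equation}\label{plant}
\dot x=Ax+Bw,\qquad x(0)=x_0 .
\end{equation}
It is observed by $N$ nodes of a fixed directed graph. Node $i$ has a set
of neighbours $\mathcal N_i$, with $i\notin\mathcal N_i$, and has access to
the signals
\begin{equation}\label{data}
y_i=C_ix+D_iv_i,\quad
c_{ij}=W_{ij}\hat x_j+F_{ij}\epsilon_{ij},\ \ j\in\mathcal N_i .
\end{equation}
Here $\hat x_j$ is the estimate at node $j$, and the disturbances
$w,v_i,\epsilon_{ij}$ belong to $\mathcal L_2[0,\infty)$. All coefficient
matrices are constant. Given weights $Z_{ij}>0$, let
\begin{align*}
&Q\triangleq BB^\top,\quad R_i\triangleq D_iD_i^\top,\quad
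S_{ij}\triangleq F_{ij}F_{ij}^\top,\\
&U_{ij}\triangleq S_{ij}+W_{ij}Z_{ij}W_{ij}^\top,\quad
\Delta_i\triangleq\sum_{j\in\mathcal N_i}W_{ij}^\top U_{ij}^{-1}W_{ij},
\end{align*}
where $R_i>0$ and $S_{ij}>0$ by assumption. The filter at node $i$ is
\begin{multline}\label{obs}
\dot{\hat x}_i=A\hat x_i+K_i^{-1}\Big(C_i^\top R_i^{-1}(y_i-C_i\hat x_i)\\
+\sum_{j\in\mathcal N_i}W_{ij}^\top U_{ij}^{-1}(c_{ij}-W_{ij}\hat x_i)\Big),
\end{multline}
with $\hat x_i(0)=\xi_i$. Its gain is determined by
\begin{multline}\label{ric}
\dot K_i=-K_iQK_i+C_i^\top R_i^{-1}C_i+\Delta_i-M_i^{-1}\\
-A^\top K_i-K_iA,\qquad K_i(0)=\mathcal X_i ,
\end{multline}
where $M_i>0$ and $\mathcal X_i>0$ are design parameters. We take
\eqref{obs}, \eqref{ric} as the definition of the filter and will not need
its variational derivation.

\section{Convergence Analysis}\label{analysis}

Let $e_i\triangleq\hat x_i-x$ and
$e\triangleq[e_1^\top,\ldots,e_N^\top]^\top$. Define
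\[
\tilde\Delta_i\triangleq\sum_{j\in\mathcal N_i}
W_{ij}^\top U_{ij}^{-1}W_{ij}Z_{ij}W_{ij}^\top U_{ij}^{-1}W_{ij}.
\]
The symbols $K,M,C,R,\Delta,\tilde\Delta$ denote block diagonal matrices
made of the corresponding node matrices, and
$\tilde A\triangleq I_N\otimes A$, $\tilde Q\triangleq I_N\otimes Q$.
The matrix $\tilde L$ has the blocks
\[
L_{ij}\triangleq\begin{cases}
\tilde\Delta_i,& j=i,\\
-W_{ij}^\top U_{ij}^{-1}W_{ij},& j\in\mathcal N_i,\\
0,&\text{otherwise}.
\end{cases}
\]

The following is~\cite[Theorem~1]{ZU14}, except that asymptotic convergence
is strengthened to exponential convergence.

\begin{theorem}\label{main}
Let $P\ge0$ be an $nN\times nN$ matrix, and assume that
\begin{equation}\label{cond}
H\triangleq M^{-1}+\tilde L+\tilde L^\top-\tilde\Delta>P .
\end{equation}
Assume also that every equation~\eqref{ric} has a bounded solution on
$[0,\infty)$ with $K_i(t)>0$ for each $t$. Then the filter
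\eqref{obs}, \eqref{ric} satisfies
\begin{multline}\label{hinf}
\int_0^\infty e^\top Pe\,dt\le
\sum_{i=1}^N\|x_0-\xi_i\|_{\mathcal X_i}^2+N\|w\|_2^2\\
+\sum_{i=1}^N\Big(\|v_i\|_2^2+\sum_{j\in\mathcal N_i}\|\epsilon_{ij}\|_2^2\Big).
\end{multline}
If all the disturbances are zero, then $e(t)\to0$ exponentially as
$t\to\infty$.
\end{theorem}

\begin{proof}
\emph{The identity.} Collect the disturbances at node $i$ in a column
$d_i$, and their coefficients in a block row $J_i$:
\begin{align*}
d_i&\triangleq\big(w;\ v_i;\ (\epsilon_{ij})_{j\in\mathcal N_i}\big),\\
J_i&\triangleq\big[-K_iB,\ \ C_i^\top R_i^{-1}D_i,\ \
(W_{ij}^\top U_{ij}^{-1}F_{ij})_{j\in\mathcal N_i}\big].
\end{align*}
Let $d\triangleq(d_1;\ldots;d_N)$, $J\triangleq\diag[J_1,\ldots,J_N]$ and
$G\triangleq C^\top R^{-1}C+\Delta-\tilde\Delta$. The innovations
in~\eqref{obs} equal $D_iv_i-C_ie_i$ and
$W_{ij}(e_j-e_i)+F_{ij}\epsilon_{ij}$. Subtracting~\eqref{plant}
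from~\eqref{obs} and multiplying by $K_i$ therefore gives
\begin{equation}\label{err}
K\dot e+\Gamma e=Jd,\qquad \Gamma\triangleq G+\tilde L-K\tilde A .
\end{equation}
Since $F_{ij}F_{ij}^\top=U_{ij}-W_{ij}Z_{ij}W_{ij}^\top$, we have
$JJ^\top=K\tilde QK+G$. Hence the Riccati equations~\eqref{ric}, which read
\[
\dot K=-K\tilde QK+G+\tilde\Delta-M^{-1}-\tilde A^\top K-K\tilde A,
\]
are the same as
\begin{equation}\label{key}
\dot K=\Gamma+\Gamma^\top-JJ^\top-H .
\end{equation}
Thus every locally absolutely continuous $z(t)$ satisfies, almost
everywhere,
\begin{equation}\label{energy}
\tfrac{d}{dt}\|z\|_K^2=2z^\top(K\dot z+\Gamma z)-\|J^\top z\|^2-\|z\|_H^2 .
\end{equation}

\emph{Attenuation.} As $K^{-1}$ is continuous, the linear
equation~\eqref{err} has a locally absolutely continuous solution on
$[0,\infty)$. Taking $z=e$ in~\eqref{energy} yields
\begin{equation}\label{diss}
\tfrac{d}{dt}\|e\|_K^2+\|e\|_H^2=\|d\|^2-\|d-J^\top e\|^2\le\|d\|^2 .
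\end{equation}
Integrate over $[0,T]$, use $K(T)>0$ and $H>P\ge0$, and let $T\to\infty$.
The result is $\int_0^\infty e^\top Pe\,dt\le\|e(0)\|_{K(0)}^2+\|d\|_2^2$,
which is~\eqref{hinf}.

\emph{Convergence.} Let $d=0$, so that $e$ is smooth, and choose $h>0$ with
$H\ge hI$. By~\eqref{ric}, $\dot K$ and $\ddot K$ are polynomials in the
entries of $K$. Hence $\dot K,\ddot K,\Gamma,\dot\Gamma$ are all bounded.
Choose $k>0$ with $\|\ddot K\|\le k$, and put $s\triangleq h/(2k)$.
Taylor's formula gives
$0\le K(t+s)\le K(t)+s\dot K(t)+\frac12ks^2I$, and so
\begin{equation}\label{taylor}
-2\dot K\le\tfrac2sK+\tfrac h2I .
\end{equation}
Now take $z=\dot e$. Equation~\eqref{err} and its derivative are
\[
Kz=-\Gamma e,\qquad K\dot z+\Gamma z=-\dot Kz-\dot\Gamma e .
\]
From these, \eqref{energy} and~\eqref{taylor},
\begin{align*}
\tfrac{d}{dt}\big(\|z\|_K^2+\|e\|^2\big)
&\le-h\|z\|^2-2z^\top\dot Kz+2z^\top(I-\dot\Gamma)e\\
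&\le-\tfrac h2\|z\|^2+2z^\top\big(I-\dot\Gamma-\tfrac1s\Gamma\big)e\\
&\le-\tfrac h4\|z\|^2+\beta\|e\|^2,
\end{align*}
where $\beta\triangleq\frac4h\sup_t\|I-\dot\Gamma-\frac1s\Gamma\|^2<\infty$.
By~\eqref{diss}, $\frac{d}{dt}\|e\|_K^2\le-h\|e\|^2$. Therefore the
function
\[
\mathcal V\triangleq\|z\|_K^2+\|e\|^2+\big(\tfrac\beta h+\tfrac14\big)\|e\|_K^2
\]
satisfies
$\dot{\mathcal V}\le-\frac h4(\|z\|^2+\|e\|^2)\le-\alpha\mathcal V$ for
some $\alpha>0$, the last step because $K$ is bounded above. It follows
that $\|e(t)\|^2\le\mathcal V(t)\le\mathcal V(0)\exp(-\alpha t)$.
\end{proof}

\begin{remark}
Suppose ``bounded positive definite'' is understood in the stronger sense
$\alpha_1I\le K(t)\le\alpha_2I$ with $\alpha_1>0$, as in~\cite{U19}. Then
the proof ends with~\eqref{diss}, since for $d=0$ that inequality gives
\[
\alpha_1\|e(t)\|^2\le\|e(t)\|_{K(t)}^2\le
\|e(0)\|_{K(0)}^2\exp(-ht/\alpha_2).
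\]
The last part of the proof is there only to dispense with $\alpha_1$.
\end{remark}

\begin{remark}
Identity~\eqref{key} does not involve $P$ and holds whether or
not~\eqref{cond} does. By~\eqref{diss}, $\|e\|_H^2$ is exactly the rate at
which the network dissipates $\|e\|_K^2$ when the disturbance equals
$J^\top e$ and its supply $\|d\|^2$ is accounted for.
Condition~\eqref{cond} asks that this rate exceed the performance cost
$e^\top Pe$. The two special cases in~\cite{ZU14}, which weigh the
individual errors and the disagreement between neighbours, are particular
choices of $P$.
\end{remark}

\section{Illustrative Example}\label{example}

This section shows that a uniform lower bound on $K$ cannot be deduced from
the assumptions of Theorem~\ref{main}. Take a scalar plant with $A=0$,
$B=1$, and two nodes which are neighbours of each other. Let
\[
C_i=D_i=W_{ij}=F_{ij}=Z_{ij}=\mathcal X_i=1,\qquad M_i=\tfrac23 .
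\]
Then $U_{ij}=2$, $\Delta_i=\frac12$, $\tilde\Delta_i=\frac14$, and
\[
H=\begin{bmatrix}7/4&-1\\-1&7/4\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}3/2&-1/2\\-1/2&3/2\end{bmatrix}.
\]
The eigenvalues of $H$ are $\frac34$ and $\frac{11}4$, so~\eqref{cond}
holds with $P=\frac12I$. Equation~\eqref{ric} becomes $\dot K_i=-K_i^2$.
Its solution $K_i(t)=1/(1+t)$ is bounded and positive, and so
Theorem~\ref{main} applies.

However, $K_i(t)\to0$. Thus $\|e\|_K^2$ does not dominate any fixed
positive multiple of $\|e\|^2$, and the disturbance-free error equation
$\dot e=-(1+t)\Gamma e$ has unbounded coefficients. Neither the usual
Lyapunov theorem for $\|e\|_K^2$ nor the usual deduction of
$\dot e\in\mathcal L_2$ from bounded coefficients is available. The
solution is
\[
e(t)=\exp\big(-(t+t^2/2)\Gamma\big)e(0).
\]
Since $\Gamma$ has the eigenvalues $1$ and $2$, it converges to zero, in
agreement with the theorem.

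\section{CONCLUSIONS}\label{concl}

We have proved the main theorem of~\cite{ZU14} under its original
assumptions, namely the network inequality~\eqref{cond} and the existence
of bounded positive definite Riccati solutions. The local Riccati equations
together form the single identity~\eqref{key}. One use of this identity
gives the $H_\infty$ bound. A second use gives exponential convergence of
the disturbance-free error, even when the Riccati solutions approach
singular matrices.

\end{document}
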